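# Moments of Microstructure Noise from Incomplete Trade Records

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jacod, Li and Zheng estimate the joint moments of microstructure noise at rate $n^{-1/2}$ when the noise is indexed by the observations. We ask how far this extends when it is indexed by trades, and an unobserved number of trades separates consecutive records. The noise is polynomially $\rho$-mixing, and the gaps are i.i.d. and independent of the efficient price and the time stamps. Their law is known, has an exponential tail and charges both 1 and 2. We show that the minimax exponent of every joint moment involving at least two trades is given by a harmonic measure. We also characterize the gap laws for which an auto-covariance can be estimated at rate $n^{-1/2}$. Under previous-tick sampling of a Poisson flow with $\lambda$ trades per interval, this is possible if and only if $\lambda\le\log2$, and a polynomial rate is possible if and only if $\lambda<\pi$.

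## 1 Introduction

The frictions that generate microstructure noise act from one trade to the next, and they make the noise serially dependent. See, for example, Hansen and Lunde (2006). Jacod, Li and Zheng (2013, 2017), hereafter JLZ, accordingly model the noise as a stationary sequence in tick time. They estimate its joint moments of all orders at rate $n^{-1/2}$. Later contributions include Chang et al. (2018), Da and Xiu (2021) and Li and Linton (2022), among others.

In these works the noise advances by one step at each observation. Remark 2.3 of JLZ (2013) points out the consequence: subsampling replaces the noise by another process, with other covariances. This matters in practice. Previous-tick sampling keeps one trade per interval, cleaning rules remove trades (Barndorff-Nielsen et al., 2009), and some trades have gone unreported (O'Hara et al., 2014).

Can the moments of the trade-by-trade noise still be estimated from such records? If so, at what rate?

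We answer these questions when the retained trades form an unobserved renewal sequence, under the assumptions of Section 2. Let $\phi$ be the generating function of the gaps. The best exponent of convergence is $\omega/2$, where $\omega$ measures, in terms of harmonic measure, how far the relevant powers of $\phi^{-1}$ can be continued analytically. The exponent does not depend on the mixing rate of the noise. The covariance at lag $h$ is estimable at rate $n^{-1/2}$ exactly when $(\phi^{-1})^h$ belongs to the Hardy space $H^2$.

The study of random sampling goes back to Shapiro and Silverman (1960), who related the recovery of the spectrum to the injectivity of the characteristic function of the gaps. Kadi (1998) and Philippe and Viano (2010) describe the second-order structure of the sampled sequence. We are not aware of earlier minimax rates for recovering the original moments.

The closest quantitative results concern lossy population recovery from independent samples; see Moitra and Saks (2013), Polyanskiy et al. (2017) and De et al. (2017). We borrow their combination of linear programming duality and complex analysis, and for geometric gaps our exponent agrees with the one in the last two papers. Substring counts under independent deletions are estimated by Chen et al. (2021) and Mazooji and Shomorony (2022). The threshold $\log2$ also appears in decompounding (Buchmann and Grübel, 2003).

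Our lower bounds must exclude all estimators, including those that use higher moments of the records to learn a covariance. For this we construct a family of mixing processes with a prescribed marginal law. Renewal sampling maps the family into itself and acts linearly on its parameter.

Section 2 contains the assumptions and Section 3 the general results. Section 4 treats two sampling schemes, and Section 5 concludes. All proofs are in Appendix A.

## 2 Setting and assumptions

We write $\mathbb N=\{1,2,\dots\}$. At stage $n$ we observe times $T(n,0)<\dots<T(n,n)$ and prices

$$Y^n_i=X_{T(n,i)}+\xi_i,\qquad \xi_i=\chi_{S_i},\qquad i=0,\dots,n. \tag{2.1}$$

Here $X$ is the efficient price, $\chi_k$ is the noise of the $k$th trade, and $S_i$ is the unobserved rank of the trade in the $i$th record. The noise in Assumption (NO-1) of JLZ (2013) corresponds to $S_i=i$.

**Assumption (X):** The process $X$ is a semimartingale for a filtration $(\mathcal F_t)$. The $T(n,i)$ are finite stopping times, and $T(n,n)$ is bounded in probability.

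**Assumption (G):** We have $S_0=0$, and the gaps $G_i=S_i-S_{i-1}$ are i.i.d., $\mathbb N$-valued and $\mathcal F_0$-measurable. Moreover $\mathbb P(G_1=1)\,\mathbb P(G_1=2)>0$, and $\phi(z)=\mathbb E(z^{G_1})$ has radius of convergence larger than 1.

Recall that $\rho_k(\chi)$ is the maximal correlation between square-integrable functions of $(\chi_i)_{i\le0}$ and of $(\chi_i)_{i\ge k}$. We fix $v>1$, $L>0$ and finite constants $m_1,m_2,\dots$. Let $\mathcal N$ be the class of laws of centered stationary sequences such that

$$\rho_k(\chi)\le Lk^{-v},\qquad \mathbb E(|\chi_0|^p)\le m_p\qquad(k,p\in\mathbb N).$$

We suppose that $\mathcal N$ is not reduced to the zero sequence.

**Assumption (NO):** The sequence $\chi$ is independent of $\mathcal F_\infty$, and its law belongs to $\mathcal N$.

The lower bounds need one more assumption.

**Assumption (I):** For each $n$, the sequence $S$ is independent of the pair $\big(X,(T(n,i))_i\big)$.

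**Remark 2.1.** The $\mathcal F_0$-measurability in (G) says that $X$ stays a semimartingale when the gaps are revealed. It allows the times to depend on the gaps. Assumption (I) is a real restriction. It holds for the previous-tick scheme of Section 4.1, but it fails when exact durations give information on the number of skipped trades.

## 3 Estimation of the moments of the noise

For a tuple of integers $\mathbf j=(j_1,\dots,j_q)$, set

$$R(\mathbf j)=\mathbb E\Big(\prod_{r=1}^q\chi_{j_r}\Big),\qquad r(h)=R(0,h).$$

Arrange the distinct entries of $\mathbf j$ in increasing order. Let $e_0,\dots,e_d$ be their multiplicities and $\mathbf h=(h_1,\dots,h_d)$ their successive spacings. Sampling does not change marginal moments, so we always assume $d\ge1$. The minimax risk is

$$\mathcal R_n(\mathbf j,\delta)=\inf_{\widehat R}\ \sup_{\mathcal N}\ \mathbb P\big(|\widehat R-R(\mathbf j)|\ge\delta\big),$$

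where $\widehat R$ ranges over all estimators. The symbols $O_P$ and $o_P$ are always uniform over $\mathcal N$.

### 3.1 The Exponent.

Let $D_x=\{w\in\mathbb C:|w|<x\}$ and $D=D_1$. By (G) we have $|\phi(z)|<1$ on $\overline D\setminus\{1\}$. Hence the compact set $\Gamma=\phi(\overline D)$ lies in $D\cup\{1\}$. For $w\in D$ and $0<t\le1$, define

$$u(w)=\mathbb P\big(\text{planar Brownian motion from }w\text{ hits }\partial D\text{ before }\Gamma\big),\qquad \Omega_t=\{w\in D:u(w)<t\}.$$

Each $\Omega_t$ is a connected open neighborhood of $0$, as we check in Section A.2. Since $\phi(0)=0$ and $\phi'(0)>0$, the function $\phi$ has a local inverse $\psi$ with $\psi(0)=0$. With $\sup\emptyset=0$, we put

$$\omega_h=\sup\{t\in(0,1]:\ \psi^h\text{ extends holomorphically to }\Omega_t\},\qquad \omega(\mathbf j)=\min_{1\le s\le d}\omega_{h_s}. \tag{3.1}$$

Here $\psi^h$ is the $h$th power of $\psi$. In particular, $\omega_h=1$ means that $\psi^h$ is holomorphic in $D$.

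### 3.2 Upper and Lower Bounds.

For $\mathbf k\in\mathbb N^d$, let $R[\mathbf k]$ be the moment of $\chi$ with multiplicities $e_0,\dots,e_d$ and spacings $\mathbf k$, so that $R(\mathbf j)=R[\mathbf h]$. Let $\widetilde R[\mathbf k]$ be the same moment of $\xi$. Conditioning on $S$ gives $\widetilde R=\Pi R$, where

$$(\Pi c)_{\mathbf l}=\sum_{\mathbf k\in\mathbb N^d}c_{\mathbf k}\prod_{s=1}^d\mathbb P(S_{l_s}=k_s). \tag{3.2}$$

We first estimate $\widetilde R$ by the statistic of JLZ, with a slightly different placement of the windows. Set

$$k_n=\Big\lceil\frac{\sqrt n}{\log n}\Big\rceil,\qquad L_n=\lceil\log^2n\rceil,\qquad n'=n-(2q+1)k_n,\qquad \overline Y^n_t=\frac1{k_n}\sum_{s=0}^{k_n-1}Y^n_{t+s}.$$

We take $n$ so large that $dL_n\le k_n$ and $n'\ge n/2$. For $\mathbf l\in\{1,\dots,L_n\}^d$, let $0=i_1\le\dots\le i_q$ have multiplicities $e_0,\dots,e_d$ and spacings $\mathbf l$. Put

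$$U_n[\mathbf l]=\frac1{n'}\sum_{t=0}^{n'-1}\prod_{r=1}^q\big(Y^n_{t+i_r}-\overline Y^n_{t+2rk_n}\big).$$

Next we invert $\Pi$ approximately. For a power series, $\|\cdot\|_1$ denotes the sum of the absolute values of its coefficients. For a real polynomial $A(w)=\sum A_{\mathbf l}w^{\mathbf l}$ with exponents in $\{1,\dots,L_n\}^d$, write $A\circ\phi=A(\phi(z_1),\dots,\phi(z_d))$ and

$$J_n(A,\phi)=\|z^{\mathbf h}-A\circ\phi\|_1+n^{-1/2}\|A\|_1.$$

Let $\widehat\phi_n$ be the generating function of a law on $\mathbb N$, possibly computed from the data, such that

$$\|\widehat\phi_n-\phi\|_1=O_P(n^{-1/2}). \tag{3.3}$$

When $\phi$ is known we take $\widehat\phi_n=\phi$. Let $\widehat A$ be the minimizer of the convex function $J_n(\cdot,\widehat\phi_n)$ with the least Euclidean norm. Our estimator is

$$\widehat R_n(\mathbf j)=\sum_{\mathbf l}\widehat A_{\mathbf l}\,U_n[\mathbf l].$$

It requires no knowledge of $v$ and no computation of $\omega(\mathbf j)$.

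**Theorem 3.1.** *Assume (X), (G), (NO) and (3.3). If $0<\alpha<\omega(\mathbf j)/2$, then*

$$\widehat R_n(\mathbf j)-R(\mathbf j)=o_P(n^{-\alpha}).$$

A power series is called *D-finite* if it solves a nontrivial homogeneous linear differential equation with polynomial coefficients. Algebraic series are D-finite, and so are products of D-finite series (Stanley, 1980). Thus $\psi$ is D-finite whenever $\phi$ is rational. It is also D-finite in Section 4.1.

**Theorem 3.2.** *Assume (X), (G), (NO) and (I). If $\alpha>\omega(\mathbf j)/2$, then*

$$\limsup_{n\to\infty}\ \mathcal R_n(\mathbf j,n^{-\alpha})\ge\frac12,$$

*even when $\phi$ is known. If $\psi$ is D-finite, the same holds with $\liminf$.*

### 3.3 Estimation of the Covariance and the Parametric Rate.

When $\omega_h=1$, these theorems leave open whether the rate $n^{-1/2}$ itself is attainable. To decide this, write

$$\psi(w)^h=\sum_{l\ge1}a_{h,l}\,w^l,\qquad \Sigma_h(x)=\Big(\sum_{l\le x}a_{h,l}^2\Big)^{1/2}.$$

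**Theorem 3.3.** *Assume (X), (G) and (NO), with $\phi$ known, and let $h\ge1$.*

*(a) Under (I), there is $\kappa>0$ such that*

$$\liminf_{n\to\infty}\ \mathcal R_n\Big((0,h),\ \frac{\kappa\,\Sigma_h(\kappa\log n)}{\sqrt n}\Big)\ge\frac14.$$

*(b) If $\omega_h=1$, then $r(h)$ has an estimator with error $O_P\big(\Sigma_h(K\log n)/\sqrt n\big)$, for some constant $K$.*

*(c) If $\sum_l|a_{1,l}|<\infty$, then every $R(\mathbf j)$ has an estimator with error $O_P(n^{-1/2})$.*

Square summability of $(a_{h,l})_l$ implies $\omega_h=1$, so (a) and (b) give the following criterion.

**Corollary 3.4.** *Assume (X), (G), (NO) and (I), with $\phi$ known. Then $r(h)$ has an estimator with error $O_P(n^{-1/2})$ if and only if $\sum_la_{h,l}^2<\infty$.*

**Remark 3.5.** The proofs of the lower bounds apply unchanged when $X$ is observed. They also apply when the marginal law $\nu$ of the noise is known, provided that none of $x^{e_0},\dots,x^{e_d}$ is $\nu$-a.s. constant. For covariances this includes a pure bid-ask bounce $\chi_i=\pm1$.

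## 4 Two sampling schemes

### 4.1 Previous-Tick Sampling

Let trades arrive as a Poisson process of intensity $\lambda n$, independent of $X$ and $\chi$. Cut time into intervals of length $1/n$. In each nonempty interval we record the last trade, and $T(n,i)$ in (2.1) is the right endpoint of that interval.

The counts in the nonempty intervals are i.i.d. and independent of the positions of these intervals. Hence (G) and (I) hold, with

$$\phi(z)=\frac{e^{\lambda z}-1}{e^\lambda-1},\qquad \psi(w)=\frac1\lambda\log\Big(1-\frac w{w_*}\Big),\qquad w_*=-\frac1{e^\lambda-1}.$$

**Corollary 4.1.** *Assume (X) and (NO) in this scheme.*

*(a) With $\lambda$ known, $r(h)$ is estimable at rate $n^{-1/2}$ if and only if $\lambda\le\log2$. If $\lambda<\log2$, every $R(\mathbf j)$ is estimable at this rate.*

*(b) If $\log2<\lambda<\pi$, every $R(\mathbf j)$ has minimax exponent $u(w_*)/2$, whether or not $\lambda$ is known. Moreover,*

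$$0<u(w_*)\le\frac1\lambda\log\frac1{1-e^{-\lambda}}<1. \tag{4.1}$$

*(c) If $\lambda\ge\pi$, then $\liminf_n\mathcal R_n(\mathbf j,n^{-\alpha})\ge1/2$ for every $\mathbf j$ and every $\alpha>0$.*

These thresholds are low for liquid stocks. JLZ (2013) report about 246,000 trades per day for Citigroup and 55,000 for Sprint-Nextel, that is, about 10.5 and 2.35 per second. Suppose that such flows were Poisson and were sampled every second. No polynomial rate would then be possible for the first stock. For the second, (4.1) bounds the exponent by $0.022$. The empirical findings of JLZ use tick data and are not subject to this loss.

### 4.2 Missing Trades

Now let each trade be retained independently with probability $p\in(0,1)$. Then

$$\phi(z)=\frac{pz}{1-(1-p)z},\qquad \psi(w)=\frac w{p+(1-p)w}.$$

**Corollary 4.2.** *Assume (X), (G), (NO) and (I), with this $\phi$ and $p$ known.*

*(a) If $p>1/2$, every $R(\mathbf j)$ is estimable at rate $n^{-1/2}$.*

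*(b) If $p=1/2$, the minimax rate for $r(h)$ is exactly $(\log n)^{h-1/2}\,n^{-1/2}$.*

*(c) If $p<1/2$, every $R(\mathbf j)$ has minimax exponent $\dfrac p{2(1-p)}$.*

The exponent in (c) is that of lossy population recovery. At $p=1/2$ the two problems differ, since population recovery still has the parametric rate there (Polyanskiy et al., 2017, Theorem 1).

## 5 Conclusion and discussions

We have determined how much of the accuracy obtained by JLZ survives when trades are skipped according to an unobserved renewal sequence. Faster polynomial mixing does not improve the exponent, and neither does knowledge of the efficient price. In the two schemes of Section 4, the exponent is also the same for all orders and lags.

Several questions remain. When $0<\omega(\mathbf j)<1$, we have not determined the factors of order $n^{o(1)}$ in the rate. For moments other than covariances, our condition for the parametric rate is only sufficient. Our lower bounds do not cover informative time stamps, and our upper bounds do not cover the random scale factor in Assumption (NO-2) of JLZ (2013).

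## Appendix A. Proofs

Below, $K$ is a constant that can change between occurrences. It is independent of $n$, of the running indices and of the law in $\mathcal N$.

Every semimartingale is prelocally in $\mathcal H^2$ (Protter, 2005, Theorem IV.13), and $T(n,n)$ is bounded in probability. For the upper bounds we may therefore assume that $X-X_0$ is bounded, and that it is the sum of an $L^2$-bounded martingale and a process with square-integrable total variation. The event discarded in this localization does not involve $\chi$.

### A.1 Some Results about Stationary Processes.

Fix a law $\nu$ whose i.i.d. sequence is in $\mathcal N$ and under which no $x^{e_s}$ is a.s. constant. For example, mix a nonzero marginal law from $\mathcal N$ with the point mass at $0$. Choose a Borel function $g$ such that

$$|g|\le1,\qquad \int g\,d\nu=0,\qquad \beta_s:=\int x^{e_s}g(x)\,\nu(dx)\ne0\quad(0\le s\le d).$$

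This is possible because the bounded centered functions are not a finite union of proper subspaces.

For a real array $c$ on $\mathbb N^d$ and $\theta\in(0,1)$, put $|\mathbf k|=k_1+\dots+k_d$ and $|c|_\theta=\sum_{\mathbf k}|c_{\mathbf k}|\theta^{-|\mathbf k|}$. For fixed $k$, the events $\{S_l=k\}$ are disjoint, and they are empty for $l>k$. Hence

$$|\Pi c|_\theta\le|c|_\theta. \tag{A.1}$$

A *block* is a set $B$ of $d+1$ integers, and $c(B)$ is the entry of $c$ at its vector of spacings. If the cardinality of a finite set $J\subset\mathbb Z$ is a multiple of $d+1$, cut $J$ in increasing order into successive blocks, and let $c(J)$ be the product of their values. Otherwise put $c(J)=0$. We set $c(\emptyset)=1$ and, for finite $I\subset\mathbb Z$,

$$Z^c_I(x)=\sum_{J\subset I}c(J)\,g_J,\qquad g_J=\prod_{i\in J}g(x_i).$$

For $d=1$, $c_k=a^k$, $g(x)=x$ and $\nu$ uniform on $\{-1,1\}$, this is the classical expansion of the law of a symmetric two-state Markov chain.

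**Lemma A.1.** *Suppose that $|c|_\theta\le1-\theta$.*

*(a) The $Z_I^c$ are the densities, with respect to $\nu^{I}$, of a stationary law $Q_c$ with marginal $\nu$. If $I'$ is an interval obtained by adding one point to the interval $I$, then $|Z^c_{I'}/Z^c_I-1|\le|c|_\theta$.*

*(b) Under $Q_c$ we have $\rho_k\le\theta^{k-2}\sum_{\mathbf l}|\mathbf l|\,|c_{\mathbf l}|\,\theta^{-|\mathbf l|}$.*

*(c) Under $Q_c$ we have $R(\mathbf j)=\prod_s\int x^{e_s}d\nu+c_{\mathbf h}\prod_s\beta_s$.*

*(d) If $\chi$ has law $Q_c$, then $(\xi_0,\dots,\xi_n)$ has density $Z^{\Pi c}_{[0,n]}$.*

**Proof.** 1) We drop the superscript $c$. Separating the sets $J$ that contain $b$ gives

$$Z_{[a,b]}=Z_{[a,b-1]}+\sum_{B\subset[a,b],\ \max B=b}c(B)\,g_B\,Z_{[a,\min B-1]}. \tag{A.2}$$

Suppose that $Z_{[a,i]}\ge\theta Z_{[a,i-1]}>0$ for $a\le i<b$. If $B$ has spacings $\mathbf l$, then $Z_{[a,\min B-1]}\le\theta^{-|\mathbf l|}Z_{[a,b-1]}$. Hence

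$$|Z_{[a,b]}/Z_{[a,b-1]}-1|\le|c|_\theta\le1-\theta,$$

and the induction continues. Cutting $J$ from the right gives the same blocks, so the same bound holds at the left endpoint.

Integrating $Z_I$ in $x_i$ gives $Z_{I\setminus\{i\}}$, and the definition is invariant under translations. Kolmogorov's theorem now gives (a). For (c), take $I$ to be the set of entries of $\mathbf j$. Then $Z_I=1+c_{\mathbf h}g_I$.

2) Let $I=[a,0]$ and $I'=[k,b]$. At most one block of a subset of $I\cup I'$ meets both intervals. Therefore

$$Z_{I\cup I'}-Z_IZ_{I'}=\sum_Bc(B)\,g_B\,Z_{[a,\min B-1]}\,Z_{[\max B+1,b]},$$

where $B$ ranges over the blocks in $I\cup I'$ that meet both. At most $|\mathbf l|$ of these have spacings $\mathbf l$. By (a), each contributes at most $|c_{\mathbf l}|\theta^{k-2-|\mathbf l|}Z_IZ_{I'}$ in absolute value. Integrating against a product of centered functions of $x_I$ and $x_{I'}$, and using $L^2$ approximation, we obtain (b).

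3) Given $S$, the density of $(\xi_0,\dots,\xi_n)$ is $\sum_{J\subset[0,n]}c(S_J)g_J$, where $S_J=\{S_i:i\in J\}$. The blocks of $S_J$ are the images of those of $J$. Their spacings are increments of $S$ over disjoint ranges, and so are independent. Thus $\mathbb E(c(S_J))=(\Pi c)(J)$, which proves (d). ∎

We record three consequences. First, applying (b) with $\sqrt\theta$ shows that for each $\theta\in(0,1)$ there is $\kappa_\theta>0$ such that

$$|c|_\theta\le\kappa_\theta\quad\Longrightarrow\quad Q_c\in\mathcal N. \tag{A.3}$$

Second, let $|y|_\theta\le1-\theta$, and let $\mathrm{TV}_n(y)$ be the total variation distance between $Q_y$ and $Q_0$ on the coordinates $0,\dots,n$. Put $V_i=Z^y_{[0,i]}/Z^y_{[0,i-1]}-1$. Under $Q_0$ the $V_i$ are martingale differences bounded by $|y|_\theta$. The second moment of $Z^y_{[0,n]}$ is therefore at most $(1+|y|_\theta^2)^n$, and

$$\mathrm{TV}_n(y)^2\le(1+|y|_\theta^2)^n-1. \tag{A.4}$$

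Third, under (I) the pair $(X,T(n,\cdot))$ is independent of $\xi$. For $c$ as in (A.3), Le Cam's two-point inequality and (c), (d) give

$$\mathcal R_n(\mathbf j,\delta)\ge\frac{1-\mathrm{TV}_n(\Pi c)}2\qquad\text{whenever}\quad 2\delta\le|c_{\mathbf h}|\prod_s|\beta_s|. \tag{A.5}$$

The next lemma gives bounds for the statistic of JLZ that are uniform over growing lags.

**Lemma A.2.** *(a) For $\mathbf l\in\{1,\dots,L_n\}^d$ we have $\mathbb E|U_n[\mathbf l]-\widetilde R[\mathbf l]|\le Kn^{-1/2}$.*

*(b) If $\mathbf j=(0,h)$, then for all real $b_1,\dots,b_{L_n}$,*

$$\mathbb E\Big|\sum_lb_l\big(U_n[l]-\widetilde R[l]\big)\Big|\le K\|b\|_2\,n^{-1/2}.$$

**Proof.** 1) The sequence $\xi$ is stationary and satisfies $\rho_k(\xi)\le\rho_k(\chi)$; see Brandes et al. (2020) for inheritance results of this kind. Indeed, let $F$ depend on $\xi_0,\dots,\xi_i$ and let $F'$ depend on $\xi_{i+k},\xi_{i+k+1},\dots$. Their conditional means given $S$ depend on disjoint sets of gaps, and so are independent. Their conditional covariance is at most $\rho_k(\chi)$ times the product of the conditional standard deviations, in absolute value. The Cauchy-Schwarz inequality gives the claim.

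2) Let $U'_n[\mathbf l]$ be $U_n[\mathbf l]$ with $\xi$ in place of $Y^n$. We show that

$$\mathbb E|U_n[\mathbf l]-U'_n[\mathbf l]|\le Kk_n/n. \tag{A.6}$$

The statistic $U_n[\mathbf l]$ is an average, over $i'_r\in[2rk_n,(2r+1)k_n)$, of

$$\frac1{n'}\sum_t\prod_{r=1}^q\big(Y^n_{t+i_r}-Y^n_{t+i'_r}\big). \tag{A.7}$$

Put $x_t=X_{T(n,t)}$, and expand each factor into a price difference and a noise difference. Given $\mathcal F_\infty$, the noise differences have bounded moments of all orders.

Each increment $x_s-x_{s-1}$ occurs in at most $Kk_n$ of the differences $x_{t+i_r}-x_{t+i'_r}$. The localized decomposition of $X$ thus gives $\sum_t\mathbb E(x_{t+i_r}-x_{t+i'_r})^2\le Kk_n$. Since price differences are bounded, the terms with at least two price factors contribute at most $Kk_n/n$.

A term with one price factor has the form $\frac1{n'}\sum_sH_s(x_s-x_{s-1})$. Here $H_s$ is a sum of at most $Kk_n$ products of noise differences. It is $\mathcal F_0\vee\sigma(\chi)$-measurable, and $\mathbb E(H_s^2\mid\mathcal F_\infty)\le Kk_n^2$. The martingale part of $X$ stays a martingale when $\sigma(\chi)$ is added to the filtration. By orthogonality it contributes at most $Kk_n/n$ in $L^2$. The finite variation part contributes at most $Kk_n/n$ in $L^1$. This proves (A.6).

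3) Expand the noise version of (A.7) into monomials. One of them has mean $\widetilde R[\mathbf l]$. In each of the others, the last factor is centered and lies at least $k_n$ steps after the rest. Hence

$$|\mathbb E(U'_n[\mathbf l])-\widetilde R[\mathbf l]|\le Kk_n^{-v}. \tag{A.8}$$

Let $\eta_t=\prod_{r=1}^q\xi_{t+p_r}$ be any of these monomials, and put $\Delta(t)=\min_{r,r'}|t+p_r-p_{r'}|$. If $\Delta(t)\ge1$, order the indices of $\eta_0$ and $\eta_t$, and group them into maximal runs coming from the same monomial. Distinct runs are at least $\Delta(t)$ apart. By Step 1, each of $\mathbb E(\eta_0\eta_t)$, $\mathbb E(\eta_0)$ and $\mathbb E(\eta_t)$ factorizes over its runs, up to an error $K\Delta(t)^{-v}$. Thus

$$|\mathrm{Cov}(\eta_0,\eta_t)|\le K(1\vee\Delta(t))^{-v}.$$

The sum over $t$ is bounded uniformly in the $p_r$, so $\mathrm{Var}(U'_n[\mathbf l])\le K/n$. Since $k_n/n+k_n^{-v}\le K/(\sqrt n\log n)$, part (a) follows.

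4) For a finitely supported sequence $(b_l)_{l\ge1}$, put $W_t=\sum_lb_l\xi_{t+l}$. We claim that

$$\mathrm{Var}\Big(\sum_{t<n'}\xi_tW_t\Big)\le Kn\|b\|_2^2. \tag{A.9}$$

By Dedecker and Doukhan (2003, Proposition 4), centered variables $\zeta_i\in L^p$, $p\ge2$, with natural filtration $(\mathcal M_i)$ satisfy

$$\Big\|\sum_i\zeta_i\Big\|_{L^p}^2\le2p\sum_{i\le k}\|\zeta_i\,\mathbb E(\zeta_k\mid\mathcal M_i)\|_{L^{p/2}}.$$

Take $\zeta_i=b_i\xi_i$. For $k>i$, the variable $\mathbb E(\xi_k\mid\mathcal M_i)$ has $L^2$ norm at most $K(k-i)^{-v}$ and bounded moments of all orders. If $p>4$ is close enough to 4, Hölder's inequality bounds the summand by $K|b_ib_k|(1\vee(k-i))^{-v'}$ for some $v'>1$. Therefore $\|W_t\|_{L^p}\le K\|b\|_2$.

For $t\ge1$, split $W_0=W'+W''$ according to whether $l\le t/2$ or $l>t/2$. Put $F_t=\xi_tW_t-\mathbb E(\xi_tW_t)$. Then

$$|\mathbb E(\xi_0W_0F_t)|\le\rho_{\lceil t/2\rceil}(\xi)\big(\|\xi_0W'\|_{L^2}\|F_t\|_{L^2}+\|\xi_0\|_{L^2}\|W''F_t\|_{L^2}\big)\le Kt^{-v}\|b\|_2^2,$$

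where the last step uses $p>4$. Also $\mathbb E(F_0^2)\le K\|b\|_2^2$. This proves (A.9).

5) In case (b), apply (A.9) to the main term $\frac1{n'}\sum_t\sum_lb_l\xi_t\xi_{t+l}$. Each of the other three terms of $U'_n[l]$ is an average of shifted forms of the same type, with $k_n$ weights equal to $1/k_n$. Its standard deviation is thus at most $K(nk_n)^{-1/2}$. With (A.6) and (A.8), the left side in (b) is at most

$$K\|b\|_2\,n^{-1/2}+K\|b\|_1\big(k_n/n+k_n^{-v}+(nk_n)^{-1/2}\big).$$

Since $\|b\|_1\le K\|b\|_2\log n$, part (b) follows. ∎

### A.2 Further Auxiliary Results.

We use standard facts of planar potential theory, for which see Ransford (1995). For $0<x\le1$, define $u_x$ as $u$, with $\Gamma_x=\phi(\overline D_x)$ in place of $\Gamma$. Put $\Omega_{x,t}=\{u_x<t\}$.

The function $\phi$ is nonconstant and holomorphic near $\overline D$. So $\phi(D_x)$ contains a small open sector with vertex at any given point of $\Gamma_x$. Brownian motion started on $\Gamma_x$ therefore enters $\phi(D_x)$ immediately. This yields the following properties.

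**(P1)** The function $u_x$ is continuous, subharmonic and smaller than 1 on $D$. It vanishes on $\Gamma_x\cap D$, is harmonic off $\Gamma_x$, and tends to 1 at each point of $\partial D\setminus\{1\}$.

**(P2)** As $x\uparrow1$ we have $u_x\downarrow u$, and hence $\Omega_{x,t}\uparrow\Omega_t$.

**(P3)** The set $\Omega_{x,t}$ is connected. Indeed, $\Gamma_x\cap D$ is connected. On a component missing it, $u_x$ would be bounded and harmonic, with boundary limits at least $t$ except possibly at the point 1. The extended maximum principle would give $u_x\ge t$ there, a contradiction.

**(P4)** If a polynomial $F$ satisfies $|F|\le M$ on $D$ and $|F|\le\varepsilon\le M$ on $\Gamma_x$, then $|F|\le\varepsilon^{1-u_x}M^{u_x}$ on $D$. This is the two-constants theorem.

Since $\phi'(1)>0$, the function $\phi$ has a local inverse $\psi_1$ with $\psi_1(1)=1$. The only point of $\overline D$ that $\phi$ maps to 1 is 1. We can thus fix an open disc $\mathcal B$ centered at 1 on which $\psi_1$ is holomorphic, and such that

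$$z\in\overline D,\quad\phi(z)\in\mathcal B\quad\Longrightarrow\quad z=\psi_1(\phi(z)). \tag{A.10}$$

The next two lemmas are direct and converse approximation theorems in the tradition of Walsh (1969). The contact of $\Gamma$ with the unit circle requires some care.

**Lemma A.3.** *If $0<t<\omega_h$, there are real polynomials $P_m$, $m\ge1$, without constant term, such that*

$$\deg P_m\le Km,\qquad\|P_m\|_1\le Ke^{(1-t)m},\qquad\|z^h-P_m\circ\phi\|_1\le Ke^{-tm}.$$

**Proof.** 1) Choose $t<t_1<t_2<t_3<\omega_h$, and let $f$ be the extension of $\psi^h$ to $\Omega_{t_3}$. Then $f\circ\phi=z^h$ on $D$. By (A.10), $f=\psi_1^h$ on $\phi(D)\cap\mathcal B$. The same identity then holds on every component of $\Omega_{t_3}\cap\mathcal B$ that meets $\Gamma$.

Let $b(w)$ be the probability that Brownian motion from $w$ leaves $D\cap\mathcal B$ through $\partial\mathcal B$. On a component that misses $\Gamma$, the extended maximum principle gives $u+t_3b\ge t_3$. Now $b(w)\to0$ as $w\to1$. So if $\mathcal B'\subset\mathcal B$ is a small enough disc centered at 1, no such component meets $\Omega_{t_2}\cap\mathcal B'$. Hence $f$ and $\psi_1^h$ define a single holomorphic function, still denoted by $f$, on $O=\Omega_{t_2}\cup\mathcal B'$.

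2) By (P1), the set $C=\{u\le t_1\}\cup\{1\}$ is compact, and $\Gamma\subset C\subset O$. Choose $\zeta\in C_c^\infty(O)$ equal to 1 on an open neighborhood $O'$ of $C$. For $\sigma>1$, put $u^\sigma(w)=u(w/\sigma)$ on $D_\sigma$. If $\sigma$ is close enough to 1, then

$$u^\sigma>t_1\ \text{ on }D_\sigma\setminus O',\qquad u^\sigma<t_1-t\ \text{ on }\Gamma. \tag{A.11}$$

The first property holds because $\sigma C\subset O'$. For the second, $\psi_1'(1)>0$ implies that $|\psi_1(xw)|$ increases with real $x$ when $x$ and $w$ are near 1. Thus $w/\sigma\in\Gamma$ for all $w\in\Gamma$ in a fixed neighborhood of 1. On the rest of $\Gamma$ we use the uniform continuity of $u$ on compact subsets of $D$.

3) We use Theorem 4.4.2 of Hörmander (1990). On a disc it states that, for any subharmonic weight $\varphi$ and any $G$ with $\int|G|^2e^{-\varphi}<\infty$, the equation $\bar\partial H=G$ has a solution satisfying $\int|H|^2e^{-\varphi}\le K\int|G|^2e^{-\varphi}$. The constant depends only on the disc.

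Apply this on $D_\sigma$ with $\varphi=2mu^\sigma$ and $G=f\,\bar\partial\zeta$. By (A.11), the solution $H_m$ satisfies

$$\int_{D_\sigma}|H_m|^2e^{-2mu^\sigma}\le Ke^{-2mt_1}.$$

The function $F_m=\zeta f-H_m$ is holomorphic on $D_\sigma$, with $L^2$ norm at most $Ke^{(1-t)m}$. On the open neighborhood $O''=O'\cap\{u^\sigma<t_1-t\}$ of $\Gamma$, the $L^2$ norm of $F_m-f$ is at most $Ke^{-tm}$.

4) Fix $1<\sigma_1<\sigma_2<\sigma$, and $x>1$ such that $\phi(\overline D_x)\subset O''\cap D_{\sigma_1}$. By the mean value inequality, $|F_m-f|\le Ke^{-tm}$ on $\phi(\overline D_x)$. The $l$th Taylor coefficient of $F_m$ is at most $Ke^{(1-t)m}\sigma_2^{-l}$ in modulus. Truncation at a suitable degree $Km$ therefore gives a polynomial $P_m$ with $\|P_m\|_1\le Ke^{(1-t)m}$ and $|P_m-F_m|\le Ke^{-m}$ on $D_{\sigma_1}$.

Since $f\circ\phi=z^h$ on $\overline D_x$, we get $|z^h-P_m\circ\phi|\le Ke^{-tm}$ there. As $x>1$, Cauchy's estimates give the bound in $\|\cdot\|_1$. Taking real parts of the coefficients and deleting the constant term increases neither norm. ∎

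**Lemma A.4.** *Let $\omega_h<\tau<1$. There is $\theta\in(0,1)$ such that, for infinitely many integers $m$, some real sequence $c$ satisfies*

$$|c|_\theta\le1,\qquad\sup_l|(\Pi c)_l|\le e^{-m},\qquad|c_h|>e^{-\tau m}. \tag{A.12}$$

*If $\psi$ is D-finite, $\theta$ can be chosen so that this holds for all large $m$.*

**Proof.** 1) Call $(\theta,m)$ *bad* if (A.12) has no solution. For a bad pair and every finitely supported $c$,

$$|c_h|\le e^{-\tau m}\max\big(|c|_\theta,\ e^m\|\Pi c\|_\infty\big).$$

The pairs $(c,\Pi c)$ form a subspace of the product of a weighted $\ell^1$ space and the space of null sequences. By the Hahn-Banach theorem, there are sequences $(\varepsilon_k)$ and $(b_l)$ such that

$$c_h=\sum_k\varepsilon_kc_k+\sum_lb_l(\Pi c)_l,\qquad|\varepsilon_k|\le e^{-\tau m}\theta^{-k},\qquad\sum_l|b_l|\le e^{(1-\tau)m}.$$

The first identity says that $z^h=\sum_k\varepsilon_kz^k+\sum_lb_l\phi(z)^l$. Since $|\phi(z)|\le|z|$, truncating $\sum_lb_lw^l$ at a suitable degree $Km$ gives a polynomial $F_m$ with

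$$\|F_m\|_1\le e^{(1-\tau)m},\qquad|F_m\circ\phi-z^h|\le Ke^{-\tau m}\ \text{ on }\overline D_{\theta^2}. \tag{A.13}$$

In this proof $K$ may depend on $\theta$. We put $x=\theta^3$.

2) Suppose that the first claim fails. Then for every $\theta$, the pair $(\theta,m)$ is bad for all large $m$. By (A.13) and (P4),

$$|F_{m+1}-F_m|\le Ke^{-(\tau-u_x)m}.$$

Thus $F_m$ converges locally uniformly on $\Omega_{x,\tau}$ to an extension of $\psi^h$. By (P3) these extensions are compatible as $\theta$ varies. By (P2) they define an extension to $\Omega_\tau$, which contradicts $\tau>\omega_h$.

3) Suppose now that $\psi$ is D-finite and that the second claim fails. Then for every $\theta$ there are infinitely many bad $m$, and we argue along them. Let $\mathcal L$ be a differential operator of order $N$, with polynomial coefficients, that annihilates $\psi^h$.

By (A.13), $F_m$ converges on the connected open set $\phi(D_{\theta^2})$ to an extension $f$ of $\psi^h$, with error at most $Ke^{-\tau m}$. We have $\mathcal Lf=0$ there, so Cauchy's estimates give $|\mathcal LF_m|\le Ke^{-\tau m}$ on $\Gamma_x$. Also $|\mathcal LF_m|\le Km^Ne^{(1-\tau)m}$ on $D$. By (P4), $\mathcal LF_m\to0$ locally uniformly on $\Omega_{x,\tau}$.

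Let $E$ be the finite zero set of the leading coefficient of $\mathcal L$. Consider a closed disc in $\Omega_{x,\tau}\setminus E$. If $F_m$ and its first $N-1$ derivatives converge at one point of it, then $F_m$ converges uniformly on it, by variation of constants. The set $\Omega_{x,\tau}\setminus E$ is connected, so the convergence near $0$ propagates to all of it. The maximum principle extends the convergence across $E$. We again have an extension of $\psi^h$ to $\Omega_{x,\tau}$, and we conclude as in Step 2. ∎

### A.3 Proof of the Results of Section 3.

The coefficient of $z^k$ in $\phi^l$ is $\mathbb P(S_l=k)$, and $|R[\mathbf k]|\le m_q$. So (3.2) gives, for every polynomial $A$ with exponents in $\mathbb N^d$,

$$\Big|\sum_{\mathbf l}A_{\mathbf l}\widetilde R[\mathbf l]-R(\mathbf j)\Big|\le m_q\,\|z^{\mathbf h}-A\circ\phi\|_1. \tag{A.14}$$

**Proof of Theorem 3.1.** 1) Fix $t$ with $2\alpha<t<\omega(\mathbf j)$. Let $P_{s,m}$ be the polynomials of Lemma A.3 for $h_s$. Put $P_{s,0}=0$ and $\Delta_{s,m}=P_{s,m}-P_{s,m-1}$. Then

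$$\|\Delta_{s,m}\|_1\le Ke^{(1-t)m},\qquad\|\Delta_{s,m}\circ\phi\|_1\le Ke^{-tm},\qquad\sum_{m\ge1}\Delta_{s,m}\circ\phi=z^{h_s}.$$

With $M=\lceil\frac12\log n\rceil$, we form the sparse product of Smolyak (1963):

$$A(w)=\sum_{\mathbf k\in\mathbb N^d,\ |\mathbf k|\le M}\ \prod_{s=1}^d\Delta_{s,k_s}(w_s).$$

For large $n$ its exponents lie in $\{1,\dots,L_n\}^d$. Summing over the retained terms gives $\|A\|_1\le KM^de^{(1-t)M}$. Summing over the omitted terms gives $\|z^{\mathbf h}-A\circ\phi\|_1\le KM^de^{-tM}$. Hence $J_n(A,\phi)\le KM^dn^{-t/2}$.

2) The norm $\|\cdot\|_1$ is submultiplicative, and generating functions have norm 1. For every polynomial $A'$ with exponents in $\{1,\dots,L_n\}^d$, we thus have

$$\|A'\circ\widehat\phi_n-A'\circ\phi\|_1\le dL_n\|A'\|_1\|\widehat\phi_n-\phi\|_1.$$

So $J_n(\cdot,\phi)$ and $J_n(\cdot,\widehat\phi_n)$ are within a factor $1+dL_n\sqrt n\,\|\widehat\phi_n-\phi\|_1=O_P(L_n)$ of each other. It follows that $J_n(\widehat A,\phi)=O_P(L_n^2M^dn^{-t/2})$.

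3) By Lemma A.2(a), $\max_{\mathbf l}|U_n[\mathbf l]-\widetilde R[\mathbf l]|=O_P(L_n^dn^{-1/2})$. Together with (A.14), this gives

$$\widehat R_n(\mathbf j)-R(\mathbf j)=O_P(L_n^d)\,J_n(\widehat A,\phi)=o_P(n^{-\alpha}).\qquad∎$$

**Proof of Theorem 3.2.** If $\omega(\mathbf j)=1$, choose $\beta\in(1/2,\alpha)$. Let $c$ equal $n^{-\beta}$ at $\mathbf h$ and vanish elsewhere. Then (A.1) and (A.3)–(A.5) give the result, with $\liminf$.

Otherwise choose $s$ with $\omega_{h_s}=\omega(\mathbf j)$, and numbers $\tau,\beta,\eta$ such that

$$\omega(\mathbf j)<\tau<1\wedge2\alpha,\qquad\tfrac12<\beta<\alpha/\tau,\qquad0<\eta<1,\qquad(1-\eta)\beta>\tfrac12.$$

Put $m=\lceil\beta\log n\rceil$, which takes every large integer value. Lemma A.4, applied to $h_s$, provides $\theta$ and a solution $c$ of (A.12) for infinitely many $n$. In the D-finite case it does so for all large $n$.

By (A.1) and (A.12),

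$$|(\Pi c)_l|\le\min(e^{-m},\theta^l)\le e^{-(1-\eta)m}\theta^{\eta l}.$$

With $\theta'=\theta^{\eta/2}$, this gives $|\Pi c|_{\theta'}\le Kn^{-(1-\eta)\beta}$. Define an array on $\mathbb N^d$ by

$$c'_{\mathbf k}=\kappa\,c_{k_s}\prod_{s'\ne s}1_{\{k_{s'}=h_{s'}\}}.$$

Here $\kappa>0$ is fixed and so small that (A.3) gives $Q_{c'}\in\mathcal N$. Both $\Pi$ and $|\cdot|_{\theta'}$ factorize over the coordinates, so $|\Pi c'|_{\theta'}=o(n^{-1/2})$. By (A.4), $\mathrm{TV}_n(\Pi c')\to0$. On the other hand, $n^\alpha|c'_{\mathbf h}|\ge\kappa e^{-1}n^{\alpha-\beta\tau}\to\infty$. We conclude by (A.5). ∎

**Proof of (a) of Theorem 3.3.** Let $m=\lfloor\kappa\log n\rfloor$, with $n$ so large that $m\ge h$. Then $\Sigma_h(m)>0$. Writing $[w^l]$ for the coefficient of $w^l$, define

$$y_l=\frac{a_{h,l}\,1_{\{l\le m\}}}{2\,\Sigma_h(m)\sqrt n},\qquad c_k=\sum_{l\le m}y_l\,[w^l]\psi(w)^k.$$

Then $c_k=0$ for $k>m$, and $c_h=\Sigma_h(m)/(2\sqrt n)$. The identity $\phi\circ\psi(w)=w$ gives $\Pi c=y$.

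Choose $\delta\in(0,1)$ such that $\psi$ is holomorphic and bounded by 1 near $\overline D_\delta$. Cauchy's estimates give $|c|_{1/2}\le m^2(2/\delta)^mn^{-1/2}$. For small $\kappa$ and large $n$ we thus have

$$|y|_{1/2}\le|c|_{1/2}\le n^{-2/5}.$$

In particular $Q_c\in\mathcal N$.

By Lemma A.1(a), $Z^y_{[0,i-l-1]}/Z^y_{[0,i-1]}=1+O(mn^{-2/5})$ for $l\le m\wedge i$. Hence (A.2) gives, uniformly in $i$ and in the coordinates,

$$V_i=g(x_i)\sum_{l\le m\wedge i}y_l\,g(x_{i-l})+O(mn^{-4/5}).$$

Under $Q_0$ the terms of this sum are orthogonal, so $\mathbb E_{Q_0}(V_i^2)\le(1+o(1))/(4n)$. We have $\mathbb E_{Q_0}(V_i)=0$, and $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$. Therefore

$$\mathbb E_{Q_0}\big(-\log Z^y_{[0,n]}\big)\le\sum_{i=1}^n\mathbb E_{Q_0}(V_i^2)\le\tfrac14+o(1).$$

Pinsker's inequality gives $\mathrm{TV}_n(y)\le1/2$ for large $n$. Taking also $\kappa\le|\beta_0\beta_1|/4$, we conclude by (A.5). ∎

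**Proof of (b) and (c) of Theorem 3.3.** If $\omega_h=1$, then $f=\psi^h$ is holomorphic in $D$. By (A.10) and the identity theorem, $f=\psi_1^h$ on the convex set $D\cap\mathcal B$. So $f$ extends to $D\cup\mathcal B$.

We use Euler summation, in the form of a random truncation as in Orlitsky et al. (2016). With $N_m$ binomial with parameters $m$ and $1/2$, set

$$E_{h,m}(w)=\sum_{l\le m}a_{h,l}\,\mathbb P(N_m\ge l)\,w^l.$$

Fix $w_0\in\Gamma$. The closed disc with center $w_0/3$ and radius $2|w_0|/3$ contains $0$ and $w_0$, and lies in $D\cup\{1\}$. Outside it we have $|\zeta+w_0|<2|\zeta|$. Let $\mathcal C$ be the boundary of a slightly larger concentric closed disc in $D\cup\mathcal B$. Averaging Cauchy's formula for the Taylor remainder gives, for $w$ near $w_0$,

$$f(w)-E_{h,m}(w)=\frac1{2\pi i}\oint_{\mathcal C}\frac{f(\zeta)}{\zeta-w}\,\frac w\zeta\,\Big(\frac{\zeta+w}{2\zeta}\Big)^m d\zeta.$$

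By compactness, $E_{h,m}\to f$ geometrically fast, uniformly on a neighborhood of $\Gamma$. As in Step 4 of Lemma A.3, there is then $\delta>0$ such that

$$\|z^h-E_{h,m}\circ\phi\|_1\le Ke^{-\delta m}.$$

For (b), take $m=\lceil\delta^{-1}\log n\rceil$ and weight the $U_n[l]$ by the coefficients of $E_{h,m}$. These have Euclidean norm at most $\Sigma_h(m)$. The claim follows from (A.14) and Lemma A.2(b).

For (c), every power of $\psi$ has absolutely summable coefficients. Take $A=\prod_sE_{h_s,m}(w_s)$, with $m$ a large enough multiple of $\log n$. Then $\|A\|_1\le K$ and $\|z^{\mathbf h}-A\circ\phi\|_1\le K/n$. The claim follows from (A.14) and Lemma A.2(a). ∎

### A.4 Proof of the Results of Section 4.

**Proof of Corollary 4.1.** 1) The Taylor series of $\psi^h$ has radius of convergence $|w_*|$. This exceeds 1 when $\lambda<\log2$, and is below 1 when $\lambda>\log2$. At $\lambda=\log2$, induction on $h$ gives $|a_{h,l}|\le K(1+\log l)^{h-1}/l$, which is square summable. Part (a) follows from Theorem 3.3(c) and Corollary 3.4.

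2) Let $\lambda>\log2$. We show that $\omega_h=u(w_*)$ for every $h$. By the maximum principle for $u$, the interior of any Jordan curve in $\Omega_t$ lies in $\Omega_t$. So $\Omega_t$ is simply connected. If $w_*\notin\Omega_t$, the logarithm defining $\psi$ therefore extends to $\Omega_t$.

Conversely, an extension $f$ of $\psi^h$ to $\Omega_t$ satisfies

$$\Big((w-w_*)\frac d{dw}\Big)^hf=\frac{h!}{\lambda^h}$$

throughout $\Omega_t$. The left side would vanish at $w_*$, so $w_*\notin\Omega_t$. This proves the claim. Also $((w-w_*)\psi')'=0$, so $\psi$ is D-finite.

3) If $\lambda<\pi$, then $e^{\lambda z}\notin(-\infty,0]$ for $|z|\le1$. Hence the segment $[-1,w_*]$ misses $\Gamma$, and $u(w_*)>0$. If $\lambda\ge\pi$, the image under $\phi$ of the segment $[-i\pi/\lambda,i\pi/\lambda]$ is a circle in $\Gamma$ surrounding $w_*$. Then $u(w_*)=0$.

For $|w|\le e^{-\lambda}$ we have $\lambda|\psi(w)|\le-\log(1-|w/w_*|)\le\lambda$. So $\Gamma$ contains $\overline D_{e^{-\lambda}}$. Comparison with the annulus $e^{-\lambda}<|w|<1$ gives $u(w_*)\le\lambda^{-1}\log(e^\lambda|w_*|)$, which is (4.1).

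4) The variables $n(T(n,i)-T(n,i-1))$ are i.i.d. geometric with parameter $1-e^{-\lambda}$. Their sample mean yields an estimator of $\lambda$ with error $O_P(n^{-1/2})$. The map $\lambda\mapsto\phi$ is locally Lipschitz for $\|\cdot\|_1$, so (3.3) holds. Theorems 3.1 and 3.2 now give (b) and (c). ∎

**Proof of Corollary 4.2.** The only singularity of $\psi^h$ is a pole at $w_*=-p/(1-p)$. Thus (a) follows from Theorem 3.3(c). For $p=1/2$ we have $|a_{h,l}|=2^h\binom{l-1}{h-1}$, so $\Sigma_h(x)\asymp x^{h-1/2}$. Parts (a) and (b) of Theorem 3.3 then give (b).

For $p<1/2$ the pole lies in $D$, and $\omega_h=u(w_*)$. The map $M(w)=(1+w)/(1-w)$ sends $D$ onto the right half-plane, and $M\circ\phi=1-p+pM$. It therefore sends $D\setminus\Gamma$ onto the strip $0<\operatorname{Re}M<1-p$. Hence $u=1-\operatorname{Re}M/(1-p)$ on $D\setminus\Gamma$. Since $M(w_*)=1-2p$, we get $u(w_*)=p/(1-p)$. Theorems 3.1 and 3.2 give (c). ∎
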